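# GENERALIZED PESSIMISTIC VALUE ITERATION WITHOUT COVERING NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Generalized Linear Markov Decision Process (GLMDP) of Zhang et al. (2025) combines linear transitions with generalized linear rewards. Their main theorem bounds the suboptimality of an offline algorithm, GPEVI, for all sufficiently large samples and without any coverage condition on the transition features. Its proof uses covering numbers, self-normalized martingales, matrix concentration and self-concordant analysis. We give a short proof whose only probabilistic tools are **the weak law of large numbers and Chebyshev's inequality**. The idea is to compare the algorithm with its own population version, penalty included. The two differ by less than the order of the penalty, so concentration is needed for just one deterministic value function per step. The argument works for every positive choice of the tuning constants, and it improves the factor $2$ in the bound to $1+\varepsilon$.

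## 1 INTRODUCTION

Offline reinforcement learning (RL) learns a policy from trajectories collected in advance. Pessimistic value iteration (Jin et al., 2021) estimates each Bellman backup by regression and subtracts a penalty meant to dominate the estimation error. Zhang et al. (2025) extended this method to generalized linear rewards, under the name *Generalized Pessimistic Value Iteration* (GPEVI).

The difficulty in analyzing such methods is that the regression target at step $h$ is computed from the same trajectories as the regression itself. The usual remedy is concentration over a cover of all the value functions that the algorithm could produce. Even analyses that subtract the optimal value function and assume full feature coverage use a cover for the remainder (Xiong et al., 2023).

**The population recursion.** We subtract a different function: the one GPEVI would compute from exact population quantities *with its transition penalty still in place*. Let $\delta=\alpha_p/\sqrt n$, where $n$ is the sample size and $\alpha_p\asymp\sqrt{\log n}$ is the multiplier of that penalty. The proof rests on two observations.

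1. The transition penalty is everywhere at least a constant times $\delta$, because transition probabilities integrate to one.
2. The empirical and population value functions differ by $o_P(\delta)$, because their penalties cancel to leading order.

The data-dependent part of the regression target can therefore be handled by the triangle inequality. The reward error, of order $n^{-1/2}$, is also absorbed by the penalty.

**Contributions.**

- We give a **covering-free proof** of Theorem 1 of Zhang et al. (2025), with the same algorithm, assumptions and conclusions. Singular transition covariances are allowed.
- The same proof gives a **stronger statement**: any diverging $\alpha_p$ suffices, and the factor $2$ becomes $1+\varepsilon$.
- We examine the theorem's condition **"$n$ large enough"**. With absolute tuning constants, no polynomial threshold is possible. With a model-dependent reward constant, we give an explicit one.

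Sections 2 and 3 recall the model and the algorithm, Section 4 states the results, and Section 5 discusses their scope. Appendix A reviews related work. Appendix B contains the entire proof of the theorem. Appendices C and D treat the sample-size threshold and are not used in that proof.

## 2 GENERALIZED LINEAR MDP FRAMEWORK

Consider an episodic MDP with state space $\mathcal S$, action space $\mathcal A$, horizon $H$ and rewards in $[0,1]$. It is a GLMDP if, for each $h\in[H]=\{1,\dots,H\}$, the mean reward and the transition density have the form

$$m_h(x,a)=g(\langle\phi_r(x,a),\theta_h^*\rangle),\qquad \mathbb P_h(x'\mid x,a)=\langle\phi_p(x,a),\mu_h(x')\rangle .$$

The link $g$ and the features $\phi_r\in\mathbb R^{d_r}$, $\phi_p\in\mathbb R^{d_p}$ are known. We use the normalization of Zhang et al. (2025):

$$\|\phi_r\|\le1,\qquad \|\phi_p\|\le 1,\qquad \int_{\mathcal S}\|\mu_h(x')\|\,dx'\le\sqrt{d_p}.$$

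Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_M=(v^\top Mv)^{1/2}$. We often omit the argument $(x,a)$. As usual, greedy policies are taken to exist and suprema over actions to be measurable.

For bounded $V:\mathcal S\to\mathbb R$, put $\beta_h(V)=\int V(x')\mu_h(x')\,dx'$. Then $\langle\phi_p,\beta_h(V)\rangle$ is the conditional mean of $V(x_{h+1})$, and the Bellman operator satisfies

$$\mathbb B_hV=m_h+\langle\phi_p,\beta_h(V)\rangle,\qquad \|\beta_h(V)\|\le\sqrt{d_p}\,\|V\|_\infty .\tag{1}$$

The value of a policy $\pi$ is given by $V^\pi_{H+1}=0$ and $V_h^\pi(x)=\mathbb E_{a\sim\pi_h(\cdot\mid x)}(\mathbb B_hV^\pi_{h+1})(x,a)$. With $\pi^*$ an optimal policy and $V^*=V^{\pi^*}$, define $\mathrm{SubOpt}(\pi;x)=V_1^*(x)-V_1^\pi(x)$.

## 3 ALGORITHM

The data are $n$ i.i.d. trajectories $\{(x_h^\tau,a_h^\tau,r_h^\tau)\}_{h\in[H]}$, $\tau\in[n]$, from a fixed behavior policy. Write $\phi_{r,h}^\tau$ and $\phi_{p,h}^\tau$ for the features at $(x_h^\tau,a_h^\tau)$, and let $G(t)=\int_0^tg$. The reward estimate $\widetilde\theta_h$ minimizes

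$$\mathcal L_h(\theta)=\frac1n\sum_{\tau=1}^n\Big(G(\langle\phi_{r,h}^\tau,\theta\rangle)-r_h^\tau\langle\phi_{r,h}^\tau,\theta\rangle\Big)$$

over $\mathbb R^{d_r}$. The two design matrices are

$$\widetilde\Sigma_h(\theta)=\sum_{\tau=1}^n\dot g(\langle\phi_{r,h}^\tau,\theta\rangle)\,\phi_{r,h}^\tau(\phi_{r,h}^\tau)^\top,\qquad \widetilde\Lambda_h=\sum_{\tau=1}^n\phi_{p,h}^\tau(\phi_{p,h}^\tau)^\top .$$

Their population counterparts are $\Sigma_h(\theta)=\mathbb E\widetilde\Sigma_h(\theta)/n$ and $\Lambda_h=\mathbb E\widetilde\Lambda_h/n$. With ridge parameter $\lambda=1$, the penalty is $\widetilde\Gamma_h=\widetilde\Gamma_{r,h}+\widetilde\Gamma_{p,h}$, where

$$\widetilde\Gamma_{r,h}=\alpha_r\,|\dot g(\langle\phi_r,\widetilde\theta_h\rangle)|\,\|\phi_r\|_{\widetilde\Sigma_h(\widetilde\theta_h)^{-1}},\qquad \widetilde\Gamma_{p,h}=\alpha_p\|\phi_p\|_{(\widetilde\Lambda_h+I)^{-1}} .$$

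Let $[\,\cdot\,]_h$ denote truncation to $[0,H-h+1]$. GPEVI sets $\widetilde V_{H+1}=0$ and computes, for $h=H,\dots,1$,

$$\widetilde\beta_h=(\widetilde\Lambda_h+I)^{-1}\sum_{\tau=1}^n\phi_{p,h}^\tau\widetilde V_{h+1}(x_{h+1}^\tau),\qquad \widetilde{\mathbb B}_h\widetilde V_{h+1}=g(\langle\phi_r,\widetilde\theta_h\rangle)+\langle\phi_p,\widetilde\beta_h\rangle,$$

$$\widetilde Q_h=\big[\widetilde{\mathbb B}_h\widetilde V_{h+1}-\widetilde\Gamma_h\big]_h,\qquad \widetilde V_h(x)=\max_a\widetilde Q_h(x,a).$$

It returns a policy $\widetilde\pi$ that is greedy for $\widetilde Q$.

**Definition 1** ($\xi$-Uncertainty Quantifier; Jin et al., 2021). *Let $\mathcal E_\varepsilon$ be the event that the algorithm is well defined and*

$$\big|\widetilde{\mathbb B}_h\widetilde V_{h+1}-\mathbb B_h\widetilde V_{h+1}\big|\le\varepsilon\,\widetilde\Gamma_h\quad\text{on }\mathcal S\times\mathcal A\text{, for all }h\in[H].$$

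*The family $\{\widetilde\Gamma_h\}$ is a $\xi$-uncertainty quantifier if $\mathbb P(\mathcal E_1)\ge1-\xi$.*

## 4 THEORETICAL ANALYSIS

The two assumptions are those of Zhang et al. (2025).

**Assumption 1.** *The link is twice differentiable with $|\ddot g|\le\dot g\le K$, and $\dot g$ is $L$-Lipschitz, for some constants $K,L>0$.*

**Assumption 2.** *There is $\rho>0$ such that $\Sigma_h(\theta_h^*)\succeq\rho I$ for all $h\in[H]$.*

Assumption 2 concerns only the reward features. The matrices $\Lambda_h$ may be singular.

**Theorem 1** (Suboptimality for GPEVI; Zhang et al., 2025, Theorem 1). *Let Assumptions 1–2 hold and fix $\xi\in(0,1)$. Take any constants $c_r,c_p>0$, for instance $c_r=c_p=1$, and set*

$$\alpha_r=c_r\sqrt{d_r\log(H/\xi)},\qquad \alpha_p=c_p(d_p+d_r)H\sqrt\zeta,\qquad \zeta=\log\big(2(d_r+d_p)Hn/\xi\big).$$

*For $n$ large enough, $\{\widetilde\Gamma_h\}$ is a $\xi$-uncertainty quantifier. Moreover, with probability at least $1-\xi$, for all $x\in\mathcal S$,*

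$$\mathrm{SubOpt}(\widetilde\pi;x)\le2\sum_{h=1}^H\mathbb E_{\pi^*}\big[\widetilde\Gamma_h(x_h,a_h)\mid x_1=x\big].\tag{2}$$

*The expectation is over a trajectory of $\pi^*$, with the data held fixed.*

As in the original proof, the condition on $n$ governs both conclusions; for small $n$ the penalty need not even be defined. Our proof uses only two properties of the multipliers, so it also gives the following.

**Corollary 1.** *Let Assumptions 1–2 hold, and let the multipliers be any deterministic sequences with $\alpha_p\to\infty$ and $0\le\alpha_r=o(\alpha_p)$. For every $\varepsilon\in(0,1]$ we have $\mathbb P(\mathcal E_\varepsilon)\to1$ as $n\to\infty$. On $\mathcal E_\varepsilon$, inequality (2) holds with $1+\varepsilon$ in place of $2$.*

Theorem 1 does not specify how large $n$ must be. The next result shows that, with absolute constants $c_r,c_p$, no proof can supply a polynomial threshold.

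**Proposition 1** (Size of the Threshold). *Fix $c_r,c_p>0$ and $\xi\in(0,1)$. There are GLMDPs indexed by $\rho\in(0,1)$, satisfying Assumptions 1–2 with $H=d_r=d_p=K=L=1$, such that at sample size $n=\lceil\exp(\rho^{-1/4})\rceil$ we have $\mathbb P(\mathcal E_1)\to0$ as $\rho\to0$.*

**Comparison with existing work.** The original proof occupies Appendix G and Lemmas L.1–L.8 of Zhang et al. (2025). Its ingredients are replaced as follows.

| Task | Original proof | Appendix B |
|---|---|---|
| Dependence of $\widetilde V_{h+1}$ on the data | Cover of a function class with vector and matrix parameters | One deterministic reference function |
| Transition noise | Self-normalized martingale bound (Abbasi-Yadkori et al., 2011) | Chebyshev's inequality |
| Design matrices | Matrix Bernstein inequality (Tropp, 2015) | Law of large numbers |
| Reward error | Quadratic-form tails (Hsu et al., 2012) and self-concordant analysis (Ostrovskii and Bach, 2021) | Convexity and Chebyshev's inequality |

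## 5 DISCUSSION AND CONCLUSION

Theorem 1 does not need concentration over a class of value functions. At the scale of its own penalty, GPEVI is asymptotically deterministic, so one function per step is enough.

The threshold on $n$ obtained in this way can be very large. It depends on the model, including the smallest positive eigenvalues of the $\Lambda_h$, and the implicit constants compound over the horizon. Corollary 1 is therefore not a tuning rule for moderate samples. The argument also uses i.i.d. trajectories, as Zhang et al. do, whereas Jin et al. (2021) allow adaptive data for linear rewards.

Proposition 1 shows that a polynomial threshold requires changing the statement. Appendix D proves such a variant, in which $c_r$ depends on $K$ and $\rho$; that variant does use discretization. We do not address the semi-supervised or online theorems of Zhang et al. (2025).

## A RELATED WORKS

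Jin et al. (2020) handled the data dependence in least-squares value iteration by covering the class of value functions. Jin et al. (2021) carried this over to offline RL and reduced suboptimality bounds to uncertainty quantification. Step 5 below is their reduction, reproved for completeness. The GLMDP model, GPEVI and Theorem 1 are due to Zhang et al. (2025). A revised version of that paper renames the algorithm GRASP and still relies on uniform concentration.

Splitting an estimated value into a fixed reference and a small remainder is an established idea in tabular RL (e.g., Azar et al., 2017). The closest work to ours is Xiong et al. (2023), who use it for offline linear MDPs; He et al. (2023) use it online. Both take $V^*$ as the reference and cover the remainder. Xiong et al. also assume $\Lambda_h\succ0$.

The reference $V^*$ would not serve here. Without coverage, $\widetilde V_h$ need not converge to $V_h^*$. With coverage, their difference is generally of the same order as the penalty. Keeping the penalty inside the reference removes both obstacles.

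Large-sample analysis of linear fitted Q-evaluation, which involves neither maximization nor a penalty, appears in Hao et al. (2021). Yin et al. (2022) discuss working in the range of a singular feature covariance. The localization of a convex minimizer in Step 1 is classical; see Hjort and Pollard (1993).

## B PROOF OF THEOREM 1 AND COROLLARY 1

*Proof.* In Theorem 1, $\alpha_r$ is constant and $\alpha_p\to\infty$. The theorem thus follows from the case $\varepsilon=1$ of Corollary 1, which we now prove.

Fix the model and let $n\to\infty$. We write $X=O_P(b)$ if $X/b$ is bounded in probability, and $X=o_P(b)$ if $X/b\to0$ in probability. For functions, these symbols refer to the supremum norm. Put

$$\delta=\alpha_p/\sqrt n,\qquad\text{so that}\qquad (1+\alpha_r)/\sqrt n=o(\delta).$$

**Step 1: The reward terms are negligible.** Let $s_h=\|\nabla\mathcal L_h(\theta_h^*)\|$. This gradient is an average of $n$ independent centered vectors of norm at most $1$. Hence $\mathbb Es_h^2\le1/n$ and $s_h=O_P(n^{-1/2})$. Together with the law of large numbers, this shows that with probability tending to one,

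$$s_h<\frac{\rho^2}{16L}\qquad\text{and}\qquad\frac1n\widetilde\Sigma_h(\theta_h^*)\succeq\frac{3\rho}4I.\tag{B.1}$$

Assume (B.1). The Hessian $\widetilde\Sigma_h(\theta)/n$ of $\mathcal L_h$ is positive semidefinite and $L$-Lipschitz in $\theta$. It is therefore at least $\rho I/2$ on the ball of radius $\rho/(4L)$ around $\theta_h^*$. On that ball,

$$\mathcal L_h(\theta_h^*+v)-\mathcal L_h(\theta_h^*)\ge\|v\|\big(\rho\|v\|/4-s_h\big).$$

The right side is positive on the boundary, so the minimizer over the ball is interior. It is a global minimizer by convexity, and it is unique by strict convexity on the ball. At this minimizer the left side is nonpositive. Thus

$$\|\widetilde\theta_h-\theta_h^*\|\le4s_h/\rho,\qquad \widetilde\Sigma_h(\widetilde\theta_h)\succeq n\rho I/2.\tag{B.2}$$

In particular, the algorithm is well defined with probability tending to one. By (B.2), the reward error is at most $4Ks_h/\rho$, and $\widetilde\Gamma_{r,h}\le\alpha_rK\sqrt{2/(n\rho)}$. Hence

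$$g(\langle\phi_r,\widetilde\theta_h\rangle)-m_h=o_P(\delta),\qquad\widetilde\Gamma_{r,h}=o_P(\delta).\tag{B.3}$$

**Step 2: The transition penalty.** Define

$$A_h=(\widetilde\Lambda_h+I)/n,\qquad\bar A_h=\Lambda_h+I/n,$$

so that $\widetilde\Gamma_{p,h}=\delta\|\phi_p\|_{A_h^{-1}}$. Let $\Pi_h$ be the orthogonal projection onto the range of $\Lambda_h$. The sampled features lie in this range almost surely, since

$$\mathbb E\|(I-\Pi_h)\phi_{p,h}^\tau\|^2=\operatorname{tr}\big((I-\Pi_h)\Lambda_h\big)=0.$$

So $A_h$ and $\bar A_h$ are block diagonal with respect to the range and the kernel of $\Lambda_h$. On the kernel, both equal $I/n$. On the range, by the law of large numbers, both converge in probability to the invertible restriction of $\Lambda_h$. Therefore $\|A_h^{-1}-\bar A_h^{-1}\|=o_P(1)$. Using also $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, we get

$$\|A_h^{-1}\Pi_h\|=O_P(1),\qquad\widetilde\Gamma_{p,h}=\delta\|\phi_p\|_{\bar A_h^{-1}}+o_P(\delta).\tag{B.4}$$

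We also have two pointwise lower bounds:

$$\widetilde\Gamma_{p,h}\ge\alpha_p\|(I-\Pi_h)\phi_p\|,\qquad\widetilde\Gamma_{p,h}\ge\delta/\sqrt{2d_p}.\tag{B.5}$$

The first is the contribution of the kernel block. The second follows from $A_h\preceq2I$ and $1=\langle\phi_p,\beta_h(1)\rangle\le\sqrt{d_p}\,\|\phi_p\|$.

**Step 3: Comparison with the population recursion.** Set $\bar V_{H+1}=0$ and

$$\bar V_h(x)=\sup_a\Big[m_h+\langle\phi_p,\Pi_h\beta_h(\bar V_{h+1})\rangle-\delta\|\phi_p\|_{\bar A_h^{-1}}\Big]_h(x,a).\tag{B.6}$$

These functions take values in $[0,H]$. They depend on $n$ but not on the data. We show by backward induction that

$$\|\widetilde V_h-\bar V_h\|_\infty=o_P(\delta).\tag{B.7}$$

This is trivial at $H+1$. Suppose it holds at $h+1$, and consider the regression noise

$$Z_h(V)=\frac1n\sum_{\tau=1}^n\phi_{p,h}^\tau\Big(V(x_{h+1}^\tau)-\langle\phi_{p,h}^\tau,\beta_h(V)\rangle\Big).$$

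The map $Z_h$ is linear, and $\|Z_h(V)\|\le2\|V\|_\infty$ for every bounded $V$. For the deterministic function $\bar V_{h+1}$, the summands are independent, centered and of norm at most $H$. Hence $\mathbb E\|Z_h(\bar V_{h+1})\|^2\le H^2/n$, and

$$\|Z_h(\widetilde V_{h+1})\|\le\|Z_h(\bar V_{h+1})\|+2\|\widetilde V_{h+1}-\bar V_{h+1}\|_\infty=O_P(n^{-1/2})+o_P(\delta)=o_P(\delta).$$

The definition of $\widetilde\beta_h$ reads $A_h\widetilde\beta_h=Z_h(\widetilde V_{h+1})+\widetilde\Lambda_h\beta_h(\widetilde V_{h+1})/n$. Since $\widetilde\Lambda_h\Pi_h=\widetilde\Lambda_h$ and $\Pi_hZ_h=Z_h$, it follows that

$$\widetilde\beta_h-\Pi_h\beta_h(\widetilde V_{h+1})=A_h^{-1}\Pi_h\Big(Z_h(\widetilde V_{h+1})-\tfrac1n\beta_h(\widetilde V_{h+1})\Big).$$

By (1) and (B.4), the right side is $o_P(\delta)$. Adding the reward estimate and using (B.3) gives

$$\widetilde{\mathbb B}_h\widetilde V_{h+1}=m_h+\langle\phi_p,\Pi_h\beta_h(\widetilde V_{h+1})\rangle+o_P(\delta).\tag{B.8}$$

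By (1) and the induction hypothesis, replacing $\widetilde V_{h+1}$ by $\bar V_{h+1}$ on the right costs $o_P(\delta)$. By (B.3) and (B.4), $\widetilde\Gamma_h=\delta\|\phi_p\|_{\bar A_h^{-1}}+o_P(\delta)$. So $\widetilde{\mathbb B}_h\widetilde V_{h+1}-\widetilde\Gamma_h$ is within $o_P(\delta)$ of the expression inside the brackets in (B.6). Truncation and maximization over $a$ do not increase supremum distances. This proves (B.7), and with it (B.8), for every $h$.

**Step 4: The penalty dominates the error.** Subtract (1) from (B.8) and apply the two bounds in (B.5). Uniformly on $\mathcal S\times\mathcal A$,

$$\big|\widetilde{\mathbb B}_h\widetilde V_{h+1}-\mathbb B_h\widetilde V_{h+1}\big|\le H\sqrt{d_p}\,\|(I-\Pi_h)\phi_p\|+o_P(\delta)\le\Big(\frac{H\sqrt{d_p}}{\alpha_p}+o_P(1)\Big)\widetilde\Gamma_{p,h}.$$

Since $\alpha_p\to\infty$, $\widetilde\Gamma_{p,h}\le\widetilde\Gamma_h$ and $H$ is fixed, $\mathbb P(\mathcal E_\varepsilon)\to1$ for every $\varepsilon>0$.

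**Step 5: Suboptimality.** Work on $\mathcal E_\varepsilon$ with $\varepsilon\le1$. Then $\widetilde{\mathbb B}_h\widetilde V_{h+1}-\widetilde\Gamma_h$ lies below $\mathbb B_h\widetilde V_{h+1}$, by at most $(1+\varepsilon)\widetilde\Gamma_h$. As $\mathbb B_h\widetilde V_{h+1}\in[0,H-h+1]$, truncation preserves both facts:

$$0\le\mathbb B_h\widetilde V_{h+1}-\widetilde Q_h\le(1+\varepsilon)\widetilde\Gamma_h.$$

The left inequality and the monotonicity of $\mathbb B_h$ give $\widetilde V_h\le V_h^{\widetilde\pi}$ by backward induction. The right inequality and $\widetilde V_h(x)\ge\widetilde Q_h(x,a)$ give

$$(V_h^*-\widetilde V_h)(x)\le\mathbb E_{\pi^*}\Big[(1+\varepsilon)\widetilde\Gamma_h(x_h,a_h)+(V_{h+1}^*-\widetilde V_{h+1})(x_{h+1})\ \Big|\ x_h=x\Big].$$

Iterating over $h$, we conclude that for every $x$,

$$\mathrm{SubOpt}(\widetilde\pi;x)\le(V_1^*-\widetilde V_1)(x)\le(1+\varepsilon)\sum_{h=1}^H\mathbb E_{\pi^*}\big[\widetilde\Gamma_h(x_h,a_h)\mid x_1=x\big].\qquad\square$$

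## C PROOF OF PROPOSITION 1

*Proof.* Put $\eta=\rho^{1/4}$. Take $H=1$, a single state, and $\phi_p=\mu_1=1$. There are two actions, with reward features $\eta$ and $1$. Let $g(u)=\frac12+\eta^2u$ and $\theta_1^*=0$, with Bernoulli$(1/2)$ rewards. The behavior policy always plays the first action. Then $\Sigma_1(0)=\eta^4=\rho$, and both assumptions hold.

If $\bar r$ is the mean observed reward, then $\eta^3\widetilde\theta_1=\bar r-\frac12$. At the second action the Bellman error is $|\bar r-\frac12|/\eta$, while $\widetilde\Gamma_{r,1}=\alpha_r/\sqrt n$ and $\widetilde\Gamma_{p,1}\le\alpha_p/\sqrt n$. So $\mathcal E_1$ implies

$$\sqrt n\,\big|\bar r-\tfrac12\big|\le\eta(\alpha_r+\alpha_p).$$

At $n=\lceil e^{1/\eta}\rceil$, the right side is $O(\sqrt\eta)$. By the central limit theorem, the probability of this event tends to zero as $\eta\to0$. $\square$

**Remark.** In the same example, fix $\eta$ and let $n\to\infty$. The probability that $\widetilde\Gamma_{r,1}$ alone bounds the reward error tends to $\mathbb P(|N(0,1)|\le2\eta\alpha_r)$, which is arbitrarily small for small $\eta$. The constant in Lemma L.3 of Zhang et al. (2025) must therefore depend on the model. Theorem 1 nevertheless holds with absolute constants, because the transition penalty eventually absorbs the reward error.

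## D AN EXPLICIT THRESHOLD WITH A MODEL-DEPENDENT CONSTANT

This appendix proves a variant of Theorem 1. The method is a condensed form of the discretization argument of Jin et al. (2020, 2021). We write $d=d_r+d_p$ and $\ell=\log(H/\xi)$, and assume without loss of generality that $K,L\ge1\ge\rho$.

**Proposition D.1.** *In Theorem 1, let $\xi\le1/2$, $c_r\ge44\sqrt K/\rho$ and $c_p\ge10$. Both conclusions hold whenever*

$$n\ge\max\big\{5000K^2L^2\ell/\rho^4,\ \ 2\alpha_r^2/\rho,\ \ KL\alpha_p\big\}.$$

We use two standard inequalities.

- An average of $n$ independent centered vectors of Euclidean norm at most $B$ has norm at most $B(1+\sqrt{2t})/\sqrt n$, with probability at least $1-e^{-t}$. This follows from its second moment and the bounded differences inequality (McDiarmid, 1989).
- A sum of independent centered variables, lying in intervals of lengths $b_\tau$, exceeds $y>0$ with probability at most $\exp(-2y^2/\sum_\tau b_\tau^2)$ (Hoeffding, 1963).

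*Proof.* **Rewards.** Apply the first inequality with $t=\log(4H/\xi)\le3\ell$ to the gradient at $\theta_h^*$, and to the centered Hessian at $\theta_h^*$ in Frobenius norm. With probability at least $1-\xi/2$, for all $h$,

$$s_h\le4\sqrt{\ell/n},\qquad\big\|\widetilde\Sigma_h(\theta_h^*)/n-\Sigma_h(\theta_h^*)\big\|\le8K\sqrt{\ell/n}.$$

On this event (B.1) and (B.2) hold, so $\|\widetilde\theta_h-\theta_h^*\|\le16\rho^{-1}\sqrt{\ell/n}\le1$. The condition $|\ddot g|\le\dot g$ gives $\dot g(u+t)\le e^{|t|}\dot g(u)$. Since also $\widetilde\Sigma_h(\widetilde\theta_h)\preceq nKI$,

$$\big|g(\langle\phi_r,\widetilde\theta_h\rangle)-m_h\big|\le e\,\dot g(\langle\phi_r,\widetilde\theta_h\rangle)\cdot\sqrt{nK}\,\|\phi_r\|_{\widetilde\Sigma_h(\widetilde\theta_h)^{-1}}\cdot\frac{16}{\rho}\sqrt{\frac\ell n}\le\widetilde\Gamma_{r,h}.$$

**Transitions.** The transition error vanishes at $h=H$, so fix $h<H$. Put $W=(\widetilde\Lambda_h+I)^{-1/2}$ and $Y(V)=nWZ_h(V)$. Since $\sum_\tau\langle u,W\phi_{p,h}^\tau\rangle^2\le\|u\|^2$ for all $u$, we have $\|Y(V)\|\le2\sqrt n\,\|V\|_\infty$. The normal equations give

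$$\big|\langle\phi_p,\widetilde\beta_h-\beta_h(\widetilde V_{h+1})\rangle\big|\le\|W\phi_p\|\big(\|Y(\widetilde V_{h+1})\|+H\sqrt{d_p}\big).\tag{D.1}$$

For vectors $v,\beta$ and square matrices $M_r,M_p$, write $q=(v,\beta,M_r,M_p)$ and $\theta=\theta_{h+1}^*+v$, and define

$$V_q(x)=\sup_a\Big[g(\langle\phi_r,\theta\rangle)+\langle\phi_p,\beta\rangle-\dot g(\langle\phi_r,\theta\rangle)\|M_r\phi_r\|-\|M_p\phi_p\|\Big]_{h+1}(x,a).$$

Consider the pairs $(q,u)$ with $u\in\mathbb R^{d_p}$, $\|u\|\le2$, and all coordinates in $n^{-2}\mathbb Z\cap[-n^2,n^2]$. A pair has at most $2d^2$ coordinates, so there are at most $n^{10d^2}$ pairs. Apply Hoeffding's inequality conditionally on the state-action pairs at step $h$. All these pairs satisfy

$$\langle u,Y(V_q)\rangle\le6dH\sqrt\zeta,$$

except with probability at most $n^{10d^2}e^{-18d^2\zeta}\le\xi/(2H)$.

On the reward event, $\widetilde V_{h+1}=V_q$ for some $q$ with $\|v\|\le1$, $\|\beta\|\le nH\le n^2$, $\|M_r\|\le1$ and $\|M_p\|\le\alpha_p\le n$. Choose a unit vector $u$ with $\langle u,Y(V_q)\rangle=\|Y(V_q)\|$, and round $(q,u)$ to a grid pair $(q',u')$. Then

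$$\|u-u'\|\le1/n,\qquad\|V_q-V_{q'}\|_\infty\le(2K+L+2)d/n^2\le1/n.$$

Consequently $\|Y(\widetilde V_{h+1})\|\le6dH\sqrt\zeta+(2H+4)/\sqrt n$. Since $d\ge2$ and $\zeta\ge1$, the right side of (D.1) is at most $10dH\sqrt\zeta\,\|W\phi_p\|\le\widetilde\Gamma_{p,h}$.

A union bound gives $\mathbb P(\mathcal E_1)\ge1-\xi$, and Step 5 of Appendix B gives (2). $\square$
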